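\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\Hb}{\operatorname{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\exc}{\operatorname{exc}}

\begin{document}

\title{On the lex conjecture of Kumar and Courtade: a noise threshold of order $1/\log n$ for almost all cardinalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the noise level below which the lex conjecture of Kumar and Courtade holds for almost all cardinalities. Let $\X$ be uniform on $\{0,1\}^n$ and let $\Y$ be obtained by flipping each bit of $\X$ independently, with probability $0<p<\frac12$. The conjecture asserts that, among the Boolean functions $f$ with $M$ ones, the mutual information $\MI(f(\X),\Y)$ is maximized by the indicator of the first $M$ points in lexicographic order. It is known to be false in general. We prove that there are absolute constants $c,C>0$ such that, as $n\to\infty$, it is true for almost all $M$ when $p\le c/\log n$, and false for almost all $M$ when $p\ge C/\log n$. The positive part follows from a dimension-free theorem: for $p$ below an absolute constant, the lex function is the unique maximizer, up to symmetry, whenever the binary digits of its mean satisfy a balance condition. These results hold for a class of convex functionals that also includes noise stability.
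\end{abstract}

\section{Introduction}
Kumar and Courtade \cite{KC,CK} asked which Boolean function $f$ of a uniform vector $\X\in\{0,1\}^n$ is the most informative about the output $\Y$ of a memoryless binary symmetric channel with input $\X$ and error probability $p$. They conjectured that $\MI(f(\X),\Y)\le 1-\Hb(p)$, where $\Hb$ is the binary entropy function, and this inequality is now a theorem. They also proposed a solution of the finer problem in which the mean of $f$ is prescribed. Their lex conjecture \cite[Conjecture 2]{KC} states that the maximum is then attained by a lex function, that is, by the indicator of an initial segment of the lexicographic order. This would be a version, with positive noise, of Harper's edge-isoperimetric theorem. The lex conjecture has counterexamples, which leaves the question of the means and error probabilities for which it is correct. We answer this question for almost all means, up to a constant factor in $p$.

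Our starting point is the paper of Sarbu \cite{Sarbu}, who used Karamata's inequality \cite{Karamata} to prove the bound $1-\Hb(p)$ for subcubes and their complements, and reported that the majorization condition could not be verified for other functions. We apply Karamata's inequality only to sequences of two terms, one coordinate at a time, and we allow the convex function to change at each step.

The rest of this section reviews earlier work and states our results. Section \ref{SecPos} proves the optimality of lex functions at low noise. Section \ref{SecNeg} proves their failure above the threshold, and Section \ref{SecConc} concludes.

\subsection{Prior work related to the lex conjecture}
The bound $1-\Hb(p)$ was established at high noise by Samorodnitsky \cite{Sam}. Proofs for all $p$ appeared in 2026, by Chen et al.\ \cite{Chen}, Ky and Tran \cite{KT}, Mahdavifar and Beirami \cite{MB}, Kramer and Saglam \cite{KS}, and OpenAI \cite{OAI}. They imply the lex conjecture at mean $\frac12$, and \cite{KS,OAI} also give upper bounds that depend on the mean.

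For other means, the positive evidence comes from the limit $p\to0$ with $n$ fixed. In this limit the problem reduces \cite{CK} to the edge-isoperimetric problem, which is solved by lex sets \cite{Harper,Hart}. In the opposite direction, Chandar and Tchamkerten \cite{CT} showed that, for every $p$, subcubes of large codimension are less informative than suitable Hamming spheres. Kindler, O'Donnell and Witmer \cite{KOW} obtained counterexamples from Hamming balls, for a fixed small mean and $p\to\frac12$.

The parallel problem for the noise stability $\PP(f(\X)=f(\Y))$ is solved by subcubes at the means $\frac12$ \cite{Wit} and $\frac14$ \cite{YT}. Both problems, and the moment problem of Li and M\'edard \cite{LM}, are cases of the $\Phi$-stability problem studied by Yu \cite{Yu}. We know of no earlier result that identifies the maximizers of either functional for typical cardinalities when $np$ is large, or for a non-dyadic mean at a fixed $p\in(0,\frac12)$.

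We use several existing ideas. The compressions of Lemma \ref{LemComp} are classical, and were applied to this problem in \cite{CK}. We quote the stability theorem of Ellis, Keller and Lifshitz \cite{EKL} for the edge-isoperimetric inequality, and our use of sections of codimensions one and two in Lemma \ref{LemApprox} parallels their bootstrapping lemmas. The martingale estimate in Lemma \ref{LemStruct} is in the spirit of Burkholder's square function inequality \cite{Burk} and of the inductive proof of the Majority is Stablest theorem \cite{DMN}. The competitor in Section \ref{SecNeg} is a Hamming ball, following \cite{CT,KOW}.

\subsection{Our contributions}
Throughout, $0<p<\frac12$, and $\log$ has base $2$. For $A\subseteq\{0,1\}^n$, write $\mu(A)=|A|/2^n$ and $T1_A(y)=\PP(\X\in A\mid \Y=y)$. A binary string $\sigma$ represents the number $0.\sigma=\sum_i\sigma_i2^{-i}$. For $\nu=M/2^n$, the lex set of measure $\nu$ is $\cL_\nu=\{x:0.x<\nu\}$.

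Let $\cC$ be the class of continuous functions $\Phi$ on $[0,1]$ that have a continuous positive second derivative on $(0,1)$, with $t\Phi''(t)$ nondecreasing and $(1-t)\Phi''(t)$ nonincreasing. We call $A$ \emph{$\Phi$-optimal} if it maximizes $\E\Phi(T1_A)$ among the sets of the same measure. Uniqueness always means uniqueness up to permutations and negations of the coordinates. The class $\cC$ contains $-\Hb$, for which optimality means maximizing $\MI(1_A(\X),\Y)$. It also contains $t^\alpha$ for $1<\alpha\le2$. The case $\alpha=2$ is noise stability at error probability $2p(1-p)$.

\begin{Th}\label{ThMain}
There are absolute constants $c,C>0$ such that the following hold for every $\Phi\in\cC$ and every $n\ge2$.

(a) For all but a fraction $C\left(p^c+n\exp(-c/p)\right)$ of the cardinalities $M\in\{0,\ldots,2^n-1\}$, the lex set of cardinality $M$ is the unique $\Phi$-optimal set. If $p\le c/(2\ln n)$, this fraction tends to $0$ as $n\to\infty$.

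(b) If $C/\ln n\le p<\frac12$, the lex set is $\Phi$-optimal for at most a fraction $2\exp(-\sqrt n)$ of these cardinalities.
\end{Th}

In particular, the lex conjecture remains true for almost all cardinalities when the channel makes on the order of $n/\log n$ errors. Part (a) comes from a criterion that does not involve the dimension.

\begin{Th}\label{ThDigits}
There is an absolute constant $\varepsilon>0$ with the following property. Let $p\le\varepsilon$, $\Phi\in\cC$ and $D_j=\min\{1/p,\max\{j,\ln(1/p)\}\}$. Suppose that $\sigma\in\{0,1\}^\ell$ satisfies
\begin{equation}\label{Bal}
\Big|\sum_{i=j+1}^{j+r}(-1)^{\sigma_i}\Big|\le\varepsilon\,(r+D_j),\qquad \forall\, j\ge0,\ r\ge1,\ j+r\le\ell .
\end{equation}
Then, for every $n\ge\ell$, the lex set of measure $0.\sigma$ is the unique $\Phi$-optimal subset of $\{0,1\}^n$ of that measure. For $\Phi(t)=t^2$, the same holds with $D_j=1/p$ for all $j$.
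\end{Th}

Condition (\ref{Bal}) is automatic if $\ell\le\varepsilon\ln(1/p)$, and, for noise stability, if $\ell\le\varepsilon/p$. Hence the subcubes of \cite{Sarbu} of codimension at most $\varepsilon\ln(1/p)$ are the most informative sets of their measure, in every dimension. Without any condition on the digits, lex sets are still nearly optimal.

\begin{Th}\label{ThApprox}
There are absolute constants $c,p_0>0$ such that, for $p\le p_0$, $\Phi\in\cC$, every $n$ and every $A\subseteq\{0,1\}^n$ of measure $\nu$,
\[
\E\Phi(T1_A)\le\E\Phi(T1_{\cL_\nu})+p^c\,\big[\Phi(0)+\Phi(1)-\Phi(p)-\Phi(1-p)\big].
\]
For mutual information the error term is $2p^c\Hb(p)$. For $\Phi(t)=t^2$, the factor $p^c$ can be replaced by $\exp(-c/p)$.
\end{Th}

The definitions extend to measurable subsets of $\{0,1\}^{\mathbb N}$ and to all $\nu\in[0,1]$. Let $\mathcal E(\Phi,p)$ be the set of those $\nu$ for which $\cL_\nu$ is $\Phi$-optimal in the infinite cube.

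\begin{Cor}\label{CorInf}
There are absolute constants $c,C,p_0>0$ such that, for $p\le p_0$ and $\Phi\in\cC$, the set $\mathcal E(\Phi,p)$ contains $\frac13$ and has Hausdorff dimension between $1-\exp(-c/p)$ and $1-\exp(-C/p)$. In particular, for $p\le p_0$, every measurable $f:\{0,1\}^{\mathbb N}\to\{0,1\}$ of mean $\frac13$ satisfies the sharp inequality
\[
\PP(f(\X)\ne f(\Y))\ge\frac{4p}{3(1+p)}.
\]
\end{Cor}

\section{Proof of the lex conjecture, for small $p$ and for means with balanced binary digits}\label{SecPos}
The letters $c,C$ denote positive absolute constants, which may change from line to line. Define the \emph{loss}
\[
K_\Phi(A)=\E\Phi(1_A)-\E\Phi(T1_A).
\]
It is nonnegative by Jensen's inequality. Its first term depends only on $\mu(A)$, so the optimal sets are those of least loss.

A set is \emph{shifted} if it is closed under changing a $1$ to a $0$, and under exchanging a $1$ with a later $0$. Sections of shifted sets are shifted. Appending coordinates on which $A$ does not depend preserves its measure, its loss, and the properties of being shifted or lex.

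We will show that a shifted set of measure at most $\frac12$, whose loss is no larger than that of the lex set, has very little mass outside $\{x_1=0\}$. Under (\ref{Bal}), we will show that this mass is zero, and continue with the next coordinate.

\subsection{Karamata's inequality and the recursion for lex sets}
This subsection is valid for all $0<p<\frac12$. We use the two-term case of Karamata's inequality: if $u+v$ is fixed, $\Phi(u)+\Phi(v)$ is strictly increasing in $|u-v|$.

\begin{Lem}\label{LemComp}
For every $A$ there is a shifted set $A'$ of the same measure with $K_\Phi(A')\le K_\Phi(A)$, where equality holds only if $A'$ is the image of $A$ under a symmetry of the cube.
\end{Lem}
\begin{IEEEproof}
Let $R$ negate the coordinate $i$ and put $\Omega=\{x_i=0\}$, or let $R$ exchange the coordinates $i<j$ and put $\Omega=\{x_i=0,x_j=1\}$. For $f=1_A$ and each $x\in\Omega$, replace $f(x)$ and $f(Rx)$ by their maximum and their minimum, respectively. This preserves $Tf(y)+Tf(Ry)$ for every $y$. For $y\in\Omega$,
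\[
Tf(y)-Tf(Ry)=\sum_{x\in\Omega}\big[\PP(x\mid y)-\PP(Rx\mid y)\big]\,\big[f(x)-f(Rx)\big],
\]
and the first factors are positive. The operation replaces the second factors by their absolute values. Thus it strictly lowers the loss, unless it produces $f$ or $f\circ R$. Each operation that changes $A$ lowers $\sum_{x\in A}0.x$, so the process ends at a shifted set.
\end{IEEEproof}

Write $w=\Phi''$, $\kappa(t)=\min\{t,1-t,p\}$, and
\begin{gather*}
e=e(\Phi)=\Phi(0)+\Phi(1)-\Phi(p)-\Phi(1-p)=\int_0^1\kappa(t)w(t)\,dt,\\
\Phi_0(t)=\Phi((1-p)t)+\Phi(pt),\qquad \Phi_1(t)=\Phi(p+(1-p)t)+\Phi(1-p+pt).
\end{gather*}
Let $F=\{x_1=0\}$, let $A_0,A_1$ be the sections of $A$ at $x_1=0,1$, and put $a=\mu(A\cap F)$ and $b=\mu(A\setminus F)$. Then
\begin{equation}\label{Rec}
K_\Phi(A\cap F)=ea+\tfrac12K_{\Phi_0}(A_0),\qquad K_\Phi(A\cup F)=e\left(\tfrac12-b\right)+\tfrac12K_{\Phi_1}(A_1).
\end{equation}
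Indeed, $\E\Phi(T1_{A\cap F})=\frac12\E\Phi_0(T1_{A_0})$, so $K_\Phi(A\cap F)-\frac12K_{\Phi_0}(A_0)$ is affine in $a$. It equals $0$ at $a=0$ and $K_\Phi(F)=e/2$ at $a=\frac12$. The second identity is proved in the same way. At every point, the pair $(T1_{A\cup F},T1_{A\cap F})$ majorizes $(T1_A,T1_F)$. Karamata's inequality gives $K_\Phi(A)+K_\Phi(F)\ge K_\Phi(A\cap F)+K_\Phi(A\cup F)$, that is,
\begin{equation}\label{Split}
K_\Phi(A)\ge K_\Phi(A\cap F)-eb+\tfrac12K_{\Phi_1}(A_1).
\end{equation}

For strings $\sigma$, define $\Phi_{\sigma0}=(\Phi_\sigma)_0$ and $\Phi_{\sigma1}=(\Phi_\sigma)_1$, and put $w_\sigma=\Phi_\sigma''$ and $e_\sigma=e(\Phi_\sigma)$. By induction on the length $\ell$ of $\sigma$,
\begin{equation}\label{Expl}
\Phi_\sigma(t)=\sum_{\pi\in\{p,1-p\}^\ell}\Phi(B_\sigma+Wt),\qquad W=\prod_{i}\pi_i,\quad Z_i=(1-\pi_i)\prod_{j<i}\pi_j,\quad B_\sigma=\sum_i\sigma_iZ_i,
\end{equation}
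where $W+\sum_iZ_i=1$. For $\theta\ge0$, let $\cC_\theta$ consist of the $\Phi\in\cC$ for which $(t+\theta)w(t)$ is nondecreasing and $(1-t+\theta)w(t)$ is nonincreasing. These classes shrink as $\theta$ grows, $\cC_0=\cC$, and $t^2$ belongs to all of them.

We will use the following \emph{symmetry}. Replace $A$ by $\{x:\bar x\notin A\}$, where $\bar x$ is the negation of $x$, replace $\Phi(t)$ by $\Phi(1-t)$, and negate all strings. This changes the measure $\nu$ to $1-\nu$, and preserves the loss, the numbers $e_\sigma$, the classes $\cC_\theta$, shifted sets and lex sets.

\begin{Lem}\label{LemChild}
Let $\Phi\in\cC_\theta$. If $\sigma$ has at least $j$ zeros and at least $j$ ones, then $\Phi_\sigma\in\cC_{\theta+jp}$. Moreover, $w_0,w_1\le w$, and if $\theta\ge1$, then $w_0,w_1\le(1-p/2)w$.
\end{Lem}
\begin{IEEEproof}
Since $Z_i/W\ge p$, both $(B_\sigma+\theta)/W$ and $(1-B_\sigma-W+\theta)/W$ are at least $\theta+jp$. Thus every term of (\ref{Expl}) lies in $\cC_{\theta+jp}$. Next, $w_0(t)=\sum_{\pi\in\{p,1-p\}}\pi^2w(\pi t)$, and $\pi w(\pi t)\le w(t)$. If $\theta\ge1$, then $\pi w(\pi t)\le\pi\frac{1+t}{1+\pi t}w(t)\le\frac{2\pi}{1+\pi}w(t)\le(1-\frac p2)w(t)$. The bounds for $w_1$ follow by symmetry.
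\end{IEEEproof}

Let $x|j$ denote the first $j$ binary digits of a number or a string $x$, and let $\|x\|_j$ be the distance from $x$ to $2^{-j}\mathbb Z$. For $x\in[0,1]$, put
\begin{equation}\label{Vdef}
V(x)=V_\Phi(x)=\sum_{j\ge0}e_{x|j}\,\|x\|_j,\qquad \tau(x)=\sum_{j\ge0}\|x\|_j .
\end{equation}
Here $\tau$ is the Takagi function. For $x\le\frac12$ we have $V_\Phi(x)=ex+\frac12V_{\Phi_0}(2x)$ and $V_\Phi(\frac12+x)=e(\frac12-x)+\frac12V_{\Phi_1}(2x)$. Comparing with (\ref{Rec}), we obtain $K_\Phi(\cL_\nu)=V_\Phi(\nu)$. By Lemma \ref{LemChild}, the $j$th term of $V$ is $e$-Lipschitz and takes values in $[0,e2^{-j-1}]$. Hence
\begin{equation}\label{Mod}
V\le e\tau,\qquad \tau(x)\le x\left(\log\tfrac1x+2\right),\qquad |V(x+b)-V(x)|\le eb\left(\log\tfrac1b+2\right).
\end{equation}
Define the excess $\exc_\Phi(A)=K_\Phi(A)-V_\Phi(\mu(A))$. Inequality (\ref{Split}) becomes
\begin{equation}\label{Exc}
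\exc_\Phi(A)\ge\tfrac12\exc_{\Phi_0}(A_0)+\tfrac12\exc_{\Phi_1}(A_1)+\Delta_\Phi(a,b),
\end{equation}
where $\Delta_\Phi(a,b)=V(a)+V(\frac12+b)-V(\frac12)-V(a+b)$.

\subsection{Estimates for the convex functions}
For the rest of Section \ref{SecPos}, $p$ is smaller than a sufficiently small absolute constant. For $\Phi\in\cC_\theta$, $0<q\le\frac14$ and real $k>0$, put $w_*=w(\frac12)$ and
\[
D=\max\left\{\ln\frac1p,\frac{\min\{\theta,1\}}p\right\},\qquad \Lambda(q)=\int_q^{1-q}w(t)\,dt,\qquad S(k)=q_k\Lambda(q_k),\quad q_k=\min\{kp,\tfrac18\}.
\]
Thus $D$ is large, and $pD\le1$.

\begin{Lem}\label{LemScalar}
Let $\Phi\in\cC_\theta$ and $0<q\le\frac14$.

(a) We have $w\ge w_*/2$ and $w_*/4\le\Lambda(q)\le w_*\ln\frac1{2q}$. The functions $\Lambda(q)/\ln\frac1{2q}$ and $S(k)$ are nondecreasing.

(b) We have $\kappa w\le8e/(pD)$. If $D=\min\{\theta,1\}/p$, then also $w\le8e/(p^2D)$.

(c) For real $1\le\ell\le1/(4p)$, we have $(1-16\ell/D)\,e\le p\Lambda(\ell p)\le e$.

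(d) If $\Phi_\sigma\in\cC_q$, then $e_\sigma\le4p\Lambda(q)$.

(e) If $q\ge p$, then $\int_q^{1-q}w_1\ge\Lambda(q)/4$.
\end{Lem}
\begin{IEEEproof}
(a) The definition of $\cC$ gives $w_*/2\le w(t)\le w_*/(2\min\{t,1-t\})$, which implies the bounds on $\Lambda$. The function $\omega(t)=t(w(t)+w(1-t))$ is nondecreasing, and $\Lambda(q)/\ln\frac1{2q}$ is its average on $[q,\frac12]$ with respect to $dt/t$. This average is therefore nondecreasing, and
\begin{equation}\label{Om}
\omega(q)\le\Lambda(q)/\ln\tfrac1{2q}.
\end{equation}
In particular, $(q\Lambda)'=\Lambda-\omega\ge0$ for $q\le\frac18$.

(b) We have $\Lambda(p)\le e/p$. On $[\frac14,\frac34]$, $w\le2w_*\le8\Lambda(p)$, which proves both claims there. By symmetry it remains to consider $t\le\frac14$. For $p\le t\le\frac14$, (\ref{Om}) gives $w(t)\le2\Lambda(p)/(t\ln\frac1t)\le2\Lambda(p)/(p\ln\frac1p)$. For $t<p$ we use $tw(t)\le pw(p)$. This settles the case $D=\ln\frac1p$. In the other case we may assume $0<\theta\le1$. For $p\le t\le\frac14$,
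\[
\Lambda(p)\ge(t+\theta)w(t)\int_{1/4}^{1/2}\frac{dr}{r+\theta}\ge\frac{(t+\theta)w(t)}6 .
\]
By monotonicity, the same bound holds for $t<p$. Thus $w\le6e/(p\theta)=6e/(p^2D)$ on $(0,\frac14]$.

(c) The difference $e-p\Lambda(\ell p)$ is the integral of $\kappa w$ over a set of length $2\ell p$. Apply (b).

(d) We have $w_\sigma\le w$ everywhere, $w_\sigma\le2w(q)$ on $(0,q)$, and $w_\sigma\le2w(1-q)$ on $(1-q,1)$. Hence $e_\sigma\le p(\Lambda(q)+2\omega(q))$, and (\ref{Om}) applies.

(e) For $t\ge p$, the point $t'=p+(1-p)t$ lies in $[t,2t]$. Hence $w_1(t)\ge(1-p)^2w(t')\ge(1-p)^2w(t)/2$.
\end{IEEEproof}

\subsection{A lower bound on $\Delta_\Phi(a,b)$}
Let $V_\ell$ be the sum of the terms with $j<\ell$ in the series for $V$, so that $0\le V-V_\ell\le e2^{-\ell}$. For $\sigma\in\{0,1\}^\ell$, the slope of $V_\ell$ on $I_\sigma=[0.\sigma,\,0.\sigma+2^{-\ell}]$ is
\begin{equation}\label{Slope}
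s(\sigma)=\sum_{i=1}^\ell(-1)^{\sigma_i}e_{\sigma|(i-1)}=\big[\Phi(1)-\Phi(0)\big]-\big[\Phi_\sigma(1)-\Phi_\sigma(0)\big].
\end{equation}
The second equality is immediate for $\ell=1$, and follows in general by telescoping.

\begin{Lem}\label{LemDigit}
Let $\Phi\in\cC_\theta$ and $\ell\le D/4$. If $\sigma'$ is obtained from $\sigma\in\{0,1\}^\ell$ by changing one $0$ to a $1$, then $|s(\sigma)-s(\sigma')-2e|\le160\,e\ell/D$.
\end{Lem}
\begin{IEEEproof}
Let $i$ be the changed position, $B=B_\sigma$ and $Z=Z_i$, so that $B+Z+W\le1$. By (\ref{Expl}) and (\ref{Slope}), $s(\sigma)-s(\sigma')=\sum_\pi J(\pi)$, where
\[
J(\pi)=\int_0^Z\!\!\int_0^Ww(B+r+t)\,dt\,dr=\int_0^1 w(u)\min\{u-B,\,B+Z+W-u,\,Z,\,W\}_+\,du .
\]
Consider first the two vectors $\pi$ with $\pi_j=1-p$ for all $j\ne i$. For both of them, $p(1-\ell p)\le\min\{Z,W\}\le p$ and $\max\{Z,W\}\ge1-\ell p$. The kernel in the last integral is then at most $\kappa$, and equals $\min\{Z,W\}$ on $[\ell p,1-\ell p]$. By Lemma \ref{LemScalar}(c), $(1-17\ell/D)e\le J(\pi)\le e$.

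If $\pi$ has $j\ge1$ entries equal to $p$ outside the position $i$, then $ZW\le p^{j+1}$. Summing over these vectors, $\sum ZW\le2p((1+p)^\ell-1)\le4\ell p^2$. If $D=\min\{\theta,1\}/p$, Lemma \ref{LemScalar}(b) bounds their contribution by $32e\ell/D$. If $D=\ln\frac1p$, then $\ell\sqrt p\le1$, so $\sum\sqrt{ZW}\le2\sqrt p((1+\sqrt p)^\ell-1)\le4\ell p$. In this case we use $w(u)\le\frac{8e}{pD}(\frac1p+\frac1u+\frac1{1-u})$. At $u=B+r+t$ we have $u\ge2\sqrt{rt}$ and $1-u\ge2\sqrt{(Z-r)(W-t)}$. Therefore $J(\pi)\le\frac{8e}{pD}(ZW/p+4\sqrt{ZW})$, and the contribution is at most $160e\ell/D$.
\end{IEEEproof}

Since $s(00)-s(01)=2e(\Phi_0)$, the lemma gives
\begin{equation}\label{Ehalf}
e(\Phi_0)\ge e/2 .
\end{equation}
Let $\delta(a)$ be the distance from $a$ to the set $\{2^r:r\in\mathbb Z\}$.

\begin{Lem}\label{LemGap}
Let $\gamma>0$ be a sufficiently small absolute constant. If $\Phi\in\cC_\theta$, $8b\le a\le\frac12$ and $b\ge2^{-2\gamma D}$, then
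\[
\Delta_\Phi(a,b)\ge e\left(\min\{b/2,\delta(a)\}-b/100\right).
\]
\end{Lem}
\begin{IEEEproof}
Let $|x|_j$ be the number of ones in $x|j$, and put
\[
G_j=\int_a^{a+b}|x|_j\,dx-\int_0^b(1+|x|_j)\,dx .
\]
The integral of the $(j+1)$st digit over $[0,x]$ is $(x-\|x\|_j)/2$. Hence $G_{j+1}-G_j=\frac12(\|a\|_j+\|b\|_j-\|a+b\|_j)\ge0$.

Choose the integer $k$ such that $h=2^{-k}$ satisfies $h<b\le2h$. Then $\int_0^b|x|_k\,dx=b-h$, so $G_k=h+\int_a^{a+b}(|x|_k-2)\,dx$. On $[a,a+b]$ we have $|x|_k\ge2$, except on intervals $[2^{-r},2^{-r}+h)$, where $|x|_k=1$. Since $a\ge8b$, at most one of these intervals meets $[a,a+b]$. There are three cases.
\begin{itemize}
\item If none does, then $G_k\ge h\ge b/2$.
\item If one does and $2^{-r}\le a$, the intersection has length at most $h-(a-2^{-r})$, so $G_k\ge a-2^{-r}$.
\item If one does and $2^{-r}>a$, every $x\in[a,2^{-r})$ has ones in the positions $r+1,r+2,r+3\le k$, so $G_k\ge2^{-r}-a$.
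\end{itemize}
Thus $G_j\ge\min\{b/2,\delta(a)\}$ for all $j\ge k$.

Take $\ell=k+8\le2\gamma D+9$ and $\eta=160\ell/D$, which we may assume to be at most $1/4000$. By Lemma \ref{LemDigit}, $s(0^\ell)-s(x|\ell)$ lies between $(2-\eta)e|x|_\ell$ and $(2+\eta)e|x|_\ell$. For $0\le x<b$ we have $|\frac12+x|_\ell=1+|x|_\ell\le10$. Integrating the slopes of $V_\ell$, and using $V(\frac12)=V_\ell(\frac12)$, we obtain
\[
\Delta_\Phi(a,b)\ge e\big[(2-\eta)G_\ell-20\eta b-2^{-\ell}\big]\ge e\big[G_\ell-b/200-b/256\big].
\]
\end{IEEEproof}

\subsection{Shifted sets of small loss}
The next lemma removes the dependence on the dimension. It uses two published results. The first is the hypercontractive estimate \cite[Section 9.5]{OD}
\begin{equation}\label{Hyp}
\PP(\X\in A,\Y\in A)\le\mu(A)^{1/(1-p)}.
\end{equation}
For the second, let $\partial(A)$ be the number of edges leaving $A\subseteq\{0,1\}^m$, divided by $2^m$. Splitting on the first coordinate shows that $\partial(\cL_\nu)=\tau(\nu)$. By \cite[Theorem 1.5]{EKL}, there is an image $\cL'$ of $\cL_{\mu(A)}$ under a symmetry of the cube such that
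\begin{equation}\label{Stab}
\mu(A\triangle\cL')\le C\big[\partial(A)-\tau(\mu(A))\big].
\end{equation}

\begin{Lem}\label{LemStruct}
There are absolute constants $c_0,\gamma_0>0$ with the following properties. Let $\Phi\in\cC$, let $A$ be shifted, of measure $\nu=2^{-k}$ with real $k\ge1$, and put $b_i=\mu(A\cap\{x_i=1\})$.

(a) We have $K_\Phi(A)\ge c_0\,\nu S(k)$.

(b) If $kp\le\gamma_0$ and $K_\Phi(A)\le(1+\gamma_0)\,p\Lambda(kp)\,\tau(\nu)$, then $b_1\le\nu/100$. If, in addition, $\nu\le\frac14+2b_1$, then $b_2\le\nu/100$.
\end{Lem}

The proof occupies the rest of this subsection. We first study an arbitrary sequence of instances $(n,p,\Phi,A)$ such that
\begin{equation}\label{Seq}
q=kp\to0,\qquad K_\Phi(A)\le4\nu q\Lambda(q).
\end{equation}
Put $L=\ln(1/q)$, $\lambda=L^{-2}$ and $m=\lceil kL^3\rceil$, so that $mp\to0$. After appending coordinates, we may assume that $n>m$.

Let $f=1_A$, let $f_i(x)=\E[f\mid x_1,\ldots,x_i]$, and let $\Q=\PP(\,\cdot\mid\X\in A)$. Since $f$ is decreasing in each coordinate, we can write
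\[
f_i(x)=f_{i-1}(x)\big(1+(-1)^{x_i}\beta_i(x)\big),
\]
where $\beta_i(x)\in[0,1]$ depends only on $x_1,\ldots,x_{i-1}$. We set $\beta_i(x)=0$ when $f_{i-1}(x)=0$, and abbreviate $\beta_i(\X)$ to $\beta_i$. Under $\Q$, $\beta_i$ is the conditional mean of $(-1)^{X_i}$ given $X_1,\ldots,X_{i-1}$. The sections of $A$ are shifted, so the conditional mean of $(-1)^{X_{i+1}}$, given the same variables, is at most $\beta_i$. Therefore \emph{$(\beta_i)$ is a nonnegative supermartingale under $\Q$.}

\subsubsection{We bound the loss due to the first $m$ coordinates}
Apply the noise to the coordinates $1,2,\ldots,n$ in turn. Consider an edge in direction $i$, and let $u\ge v$ be the values of the current function at its ends just before step $i$. At that step, this edge lowers $\E\Phi$ by
\[
2^{-n}\int_v^uw(t)\min\{t-v,\,u-t,\,p(u-v)\}\,dt\ge0 .
\]
Exactly $2^n\nu\,\E_\Q\beta_i$ edges in direction $i$ leave $A$. If $i\le m$, each of them has $u\ge1-(m-1)p$ and $v\le(m-1)p$, so its integral is at least $p(1-2mp)\Lambda(mp)$. By Lemma \ref{LemScalar}(a), $\Lambda(mp)\ge\Lambda(q)\ln\frac1{2mp}/\ln\frac1{2q}=(1-o(1))\Lambda(q)$. Thus
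\begin{equation}\label{Near}
K_\Phi(A)\ge(1-o(1))\,p\Lambda(q)\,\nu\,\E_\Q\sum_{i\le m}\beta_i .
\end{equation}
The expectations $\E_\Q\beta_i$ are nonincreasing, so (\ref{Seq}) eventually gives $\E_\Q\beta_m\le5/L^3$. By the maximal inequality,
\begin{equation}\label{Max}
\Q\big(\max_{i\ge m}\beta_i>\lambda\big)\le5/L .
\end{equation}

\subsubsection{We prove that $\Gamma=\sum_{i>m}\beta_i^2$ satisfies $\Gamma/k\to0$ in $\Q$-probability}
Let $N=\PP(\X\in A,\Y\notin A)$. Since $w\ge w_*/2$ and the eigenvalues of $T$ lie in $[0,1]$, every set satisfies
\begin{equation}\label{KN}
K_\Phi(A)\ge\frac{w_*}4\,\E[Tf(1-Tf)]\ge\frac{w_*}4N .
\end{equation}
By (\ref{Seq}) and Lemma \ref{LemScalar}(a), $N\le16\nu qL$.

Under $\PP$, the sequences $u_i=f_i(\X)$ and $v_i=f_i(\Y)$ are martingales for the filtration that reveals the pairs $(X_i,Y_i)$ in turn. Consider the planar martingale
\[
z_i=\big(u_i-v_i,\ \lambda(u_i+v_i)\big).
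\]
Its Euclidean norm satisfies $|z_0|=2\lambda\nu$ and $\E|z_n|\le2\lambda(\nu-N)+2(1+\lambda)N=2\lambda\nu+2N$.

Condition on the first $i-1$ pairs, and write $u,v,z$ for the values at time $i-1$, with $\beta=\beta_i(\X)$ and $\beta'=\beta_i(\Y)$. Given $X_i=Y_i$, the increment of $z$ is symmetric, so it does not lower the expected norm. Given $X_i\ne Y_i$, it equals $\pm\zeta$ with equal probabilities, where
\[
\zeta=\big(u\beta+v\beta',\ \lambda(u\beta-v\beta')\big),\qquad|\det(z,\zeta)|=2\lambda uv(\beta+\beta').
\]
Let $\mathcal G_i$ be the event that $|u-v|\le\lambda(u+v)$ and $\beta,\beta'\le\lambda$. On this event, $u/2\le v\le2u$ and $|z|+|\zeta|\le9\lambda u$. When the determinant is nonzero, the second derivative of $t\mapsto|z+t\zeta|$ is $\det(z,\zeta)^2/|z+t\zeta|^3$. Hence the conditional expectation of $|z_i|-|z_{i-1}|$ is at least $c\,p\,u\beta^21_{\mathcal G_i}/\lambda$. We sum over $i$ and use $u=\PP(\X\in A\mid\text{the first $i-1$ pairs})$, to obtain
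\begin{equation}\label{QV}
\E_\Q\sum_i\beta_i^21_{\mathcal G_i}\le\frac{C\lambda N}{p\nu}\le\frac{Ck}L .
\end{equation}

It remains to show that all the events $\mathcal G_i$ with $i>m$ hold, with $\Q$-probability $1-o(1)$. The condition on $\beta$ is covered by (\ref{Max}). Since $\Y$ has the same law as $\X$, the condition on $\beta'$ fails with $\Q$-probability at most $N/\nu+5/L$. Finally, let $\varsigma$ be the first time at which $|u_i-v_i|>\lambda(u_i+v_i)$. The sequence $|u_i-v_i|$ is a submartingale, so
\[
\Q(\varsigma\le n)=\frac{\E[u_\varsigma;\,\varsigma\le n]}\nu\le\frac{\E|u_n-v_n|}{\lambda\nu}=\frac{2N}{\lambda\nu}\le32qL^3\to0 .
\]

\subsubsection{We prove that $\E_\Q\log(1/f_m(\X))=o(k)$}
Under $\Q$, the conditional mean of $f_i(\X)/f_{i-1}(\X)$ is $1+\beta_i^2\le\exp(\beta_i^2)$, and $f_n(\X)=1$. Hence $\E_\Q[\exp(-\Gamma)\mid X_1,\ldots,X_m]\le f_m(\X)$. As $k\ge1$, Jensen's inequality gives $\E_\Q f_m(\X)^{1/k}\ge\E_\Q\exp(-\Gamma/k)\to1$. Thus $k^{-1}\log(1/f_m(\X))\to0$ in probability. The convergence also holds in mean, because $\Q(f_m(\X)\le2^{-k-t})\le2^{-t}$ for all $t\ge0$. By the chain rule and the inequality $1-\Hb(\frac{1-\beta}2)\le\beta^2$,
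\begin{equation}\label{Ent}
(1-o(1))\,k=\E_\Q\log\frac{f_m(\X)}\nu=\E_\Q\sum_{i\le m}\Big[1-\Hb\Big(\frac{1-\beta_i}2\Big)\Big]\le\E_\Q\sum_{i\le m}\beta_i^2 .
\end{equation}

\subsubsection{We prove part (a)}
By (\ref{Near}) and (\ref{Ent}), every sequence satisfying (\ref{Seq}) has $K_\Phi(A)\ge(1-o(1))\nu q\Lambda(q)$. Hence there is an absolute constant $q^*>0$ such that $K_\Phi(A)\ge\nu S(k)/2$ whenever $kp\le q^*$. If $kp>q^*$, then (\ref{Hyp}) gives $N\ge(1-2^{-q^*})\nu$. We conclude by (\ref{KN}), because $S(k)\le w_*$.

\subsubsection{We prove part (b)}
If no $\gamma_0$ works, there is a sequence of counterexamples with $\gamma_0\to0$. By (\ref{Mod}), $\tau(\nu)\le\nu(k+2)\le3\nu k$, so this sequence eventually satisfies (\ref{Seq}). Then (\ref{Near}) yields
\begin{equation}\label{Tight}
\nu\,\E_\Q\sum_{i\le m}\beta_i\le(1+o(1))\,\tau(\nu).
\end{equation}
Since $A$ is shifted, $b_1\le b_2\le\cdots$, and $b_i=\nu(1-\E_\Q\beta_i)/2\le\mu(A\cap\{x_i=0\})$. We pass to a subsequence on which $k\to\infty$ or $k$ is bounded.

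Suppose that $k\to\infty$. By (\ref{Ent}) and (\ref{Tight}), $\E_\Q\sum_{i\le m}\beta_i(1-\beta_i)=o(k)$. Assume that $\E_\Q\beta_2\le1-\eta$ along a subsequence, with $\eta>0$ fixed. By the maximal inequality, with $\Q$-probability at least $\eta/2$, we have $\beta_i\le1-\eta/2$ for all $i\ge2$. With $\Q$-probability $1-o(1)$, we also have $\sum_{i\le m}\beta_i\ge\ln(f_m(\X)/\nu)\ge k/2+1$. Thus $\E_\Q\sum_{i\le m}\beta_i(1-\beta_i)\ge(\eta^2/8-o(1))k$, which is impossible. It follows that $b_1\le b_2=o(\nu)$, so the instances are eventually not counterexamples.

Suppose that $k$ is bounded. Then $\E|f-f_m|=2\nu\,\E_\Q(1-f_m(\X))=o(1)$. The sets $A^t=\{f_m>t\}$ depend only on the first $m$ coordinates, and
\[
\int_0^1\mu(A^t\triangle A)\,dt=\E|f-f_m|=o(1),\qquad\int_0^1\partial(A^t)\,dt=\nu\,\E_\Q\sum_{i\le m}\beta_i\le\tau(\nu)+o(1).
\]
By the uniform continuity of $\tau$, $\int_0^1\tau(\mu(A^t))\,dt=\tau(\nu)+o(1)$. We apply (\ref{Stab}) to $A^t$ and average over $t$. This shows that $A$ differs by measure $o(1)$ from a symmetric image of a lex set. A lex set of measure at most $\frac12+o(1)$ lies, up to measure $o(1)$, in a subcube of codimension one. Hence some $b_i$, and therefore $b_1$, is $o(1)$. If $\nu\le\frac14+2b_1$, the same argument applies with a subcube of codimension two. One of its fixed coordinates has index at least $2$, so $b_2=o(1)$. Since $\nu$ is bounded away from $0$, we again have a contradiction. This proves Lemma \ref{LemStruct}.\hfill$\blacksquare$

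\subsection{Sets of arbitrary measure: proof of Theorem \ref{ThApprox}}
Fix an absolute constant $0<\gamma\le\frac1{100}$ for which Lemma \ref{LemGap} holds, $2\gamma\le\gamma_0$ and $(1-32\gamma)^{-1}\le1+\gamma_0$. Put $\xi=2^{-\gamma D}$. This number is as small as we wish if $p$ is small enough.

\begin{Lem}\label{LemApprox}
Let $\Phi\in\cC_\theta$ and let $A$ be shifted. Then $\exc_\Phi(A)\ge-\xi e$. If $\mu(A)\le\frac12$ and $\exc_\Phi(A)\le0$, then $\mu(A\setminus F)\le10\xi$.
\end{Lem}
\begin{IEEEproof}
We fix $\theta$ and use induction on $n$, for all $\Phi\in\cC_\theta$ simultaneously. For $n\le1$, every shifted set is lex. Let $n\ge2$. By symmetry we may assume that $\nu=a+b\le\frac12$, and we may assume that $\exc_\Phi(A)\le0$. By Lemma \ref{LemChild} and the induction hypothesis, each of the first two terms on the right of (\ref{Exc}) is at least $-\xi e/2$.

If $b\le\xi^2$, the second claim is clear. By (\ref{Rec}), (\ref{Split}) and (\ref{Mod}),
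\[
\exc_\Phi(A)\ge\tfrac12\exc_{\Phi_0}(A_0)-eb-|V(\nu)-V(a)|\ge-\tfrac12\xi e-eb\left(\log\tfrac1b+3\right)\ge-\xi e .
\]

Now let $b>\xi^2$. Both claims will follow from
\begin{equation}\label{Gain}
\exc_\Phi(A)\ge-\xi e+eb/10 .
\end{equation}
Here $k=\log(1/\nu)\le2\gamma D$. By (\ref{Mod}) and Lemma \ref{LemScalar}(c), $K_\Phi(A)\le e\tau(\nu)\le(1+\gamma_0)p\Lambda(kp)\tau(\nu)$. Lemma \ref{LemStruct}(b) gives $b\le\nu/100$, so Lemma \ref{LemGap} applies to $(a,b)$. If $\delta(a)\ge b/4$, then $\Delta_\Phi(a,b)\ge eb/5$, and (\ref{Gain}) follows from (\ref{Exc}).

Otherwise, $|a-2^{-r}|<b/4$ for some integer $r$. Since $2^{-r}<\nu\le\frac12$, we have $r\ge2$ and $\nu\le\frac14+2b$. Put $b'=\mu(A\cap\{x_1=0,x_2=1\})$ and $a'=a-b'$. Lemma \ref{LemStruct}(b) gives $b'\le\nu/100$. Since $A$ is shifted, $b'\ge\mu(A\cap\{x_1=1,x_2=0\})\ge b/2$. Consequently,
\[
0.98\cdot2^{-r}\le a'\le2^{-r}-b'/2,
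\]
so $2a'\le\frac12$ and $\delta(2a')\ge b'$. We apply (\ref{Exc}) to $A_0$ and $\Phi_0$, the induction hypothesis to the two sections of $A_0$, and Lemma \ref{LemGap} to $(2a',2b')$. Together with (\ref{Ehalf}), this gives
\[
\exc_{\Phi_0}(A_0)\ge-\xi e+0.98\,e(\Phi_0)\,b'\ge-\xi e+0.24\,eb .
\]
Since $\Delta_\Phi(a,b)\ge-eb/100$, inequality (\ref{Exc}) again yields (\ref{Gain}).
\end{IEEEproof}

Theorem \ref{ThApprox} follows from Lemmas \ref{LemComp} and \ref{LemApprox}. We take $\theta=0$ in general, so that $\xi=p^{\gamma\ln2}$, and $\theta=1$ for $\Phi(t)=t^2$, so that $\xi=2^{-\gamma/p}$.

\subsection{Means with balanced digits: proof of Theorem \ref{ThDigits}}
The inequality $K_\Phi(A)\ge V_\Phi(\mu(A))$ is false for some measures, so it cannot serve as an induction hypothesis. We keep only those parts of the series (\ref{Vdef}) that lie along one string. For a string $\rho$ of length $|\rho|$, put
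\[
U_{\Phi,\rho}(x)=\sum_{0\le i<|\rho|}e_{\rho|i}\,\|x\|_i\,1_{I_{\rho|i}}(x).
\]
This function is continuous. It satisfies $U_{\Phi,\rho}\le V_\Phi$, with equality at both endpoints of $I_\rho$. Let $\mathcal P(\Phi,\rho)$ be the following statement.

\begin{quote}
In every dimension, every shifted set $A$ satisfies $K_\Phi(A)\ge U_{\Phi,\rho}(\mu(A))$. If equality holds and $\mu(A)$ is an endpoint of $I_\rho$, then $A$ is lex.
\end{quote}

Let $\Phi$ and $\sigma$ be as in the theorem. We prove $\mathcal P(\Phi_{\sigma|j},\sigma_{j+1}\ldots\sigma_\ell)$ by downward induction on $j$. The case $j=0$, together with Lemma \ref{LemComp}, gives the theorem. The case $j=\ell$ is trivial, because then $U=0$ and the endpoints are $0$ and $1$.

Fix $j<\ell$, and assume $\varepsilon\le\frac1{18}$. If $j\ge\ln(1/p)$, then (\ref{Bal}) shows that $\sigma|j$ has at least $j/3$ zeros and at least $j/3$ ones. Thus, for every $j$, Lemma \ref{LemChild} places $\Phi_{\sigma|j}$ in a class $\cC_\theta$ whose parameter $D$ is at least $D_j/3$. For $\Phi(t)=t^2$ we may take $\theta=1$ and $D=1/p$. From now on we write $\Phi$ for $\Phi_{\sigma|j}$, and put $\rho=\sigma_{j+1}\ldots\sigma_\ell$, $U=U_{\Phi,\rho}$ and $e^{(i)}=e_{\rho|i}$. Condition (\ref{Bal}) implies
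\begin{equation}\label{Bal2}
\Big|\sum_{t\le i}(-1)^{\rho_t}\Big|\le3\varepsilon(i+D),\qquad\forall\, i\le|\rho| .
\end{equation}
Sums over $i$ below are restricted to $0\le i<|\rho|$. The constants $C$ may depend on $\gamma$, but not on $\varepsilon$.

\subsubsection{We prove that $De+\sum_{i<k}e^{(i)}\le CS(k)$, for every integer $k\ge\gamma D/2$}
By Lemma \ref{LemScalar}(a) and (c), $S(k)\ge S(\gamma D/2)\ge\gamma De/4$. Since $e^{(i)}\le e$, this covers $De$ and the terms with $i<D$.

For $i\ge D$, (\ref{Bal2}) and Lemma \ref{LemChild} give $\Phi_{\rho|i}\in\cC_{ip/3}$. Write $q=q_k$. By Lemma \ref{LemScalar}(d) and (a),
\[
e^{(i)}\le4p\Lambda\big(\min\{ip/3,\tfrac18\}\big)\le4p\Lambda(q)\Big(1+\ln_+\frac{3q}{ip}\Big).
\]
At most $24q/p$ positive integers $i<k$ satisfy $i\le3/p$, and $\sum_{i\ge1}\ln_+\frac{3q}{ip}\le3q/p$. These terms therefore contribute at most $108S(k)$. Terms with $i>3/p$ occur only if $q=\frac18$. For them $\Phi_{\rho|i}\in\cC_1$, so $e^{(i+1)}\le(1-p/2)e^{(i)}$ by Lemma \ref{LemChild}. Their sum is at most $8\Lambda(\frac18)=64S(k)$.

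\subsubsection{We bound the increments of $U$}
Let $0<b\le10\xi$ and $k=\lceil\log(1/b)\rceil$, so that $k\ge\gamma D/2\ge4$ for small $p$. The sequence $e^{(i)}$ is nonincreasing. Summation by parts in (\ref{Slope}), using (\ref{Bal2}), gives
\[
|s(\rho|i)|\le3\varepsilon\Big(De+\sum_{t<i}e^{(t)}\Big)\le C\varepsilon S(k),\qquad\forall\, i<\min\{k,|\rho|\} .
\]
The terms of $U$ with $i<k$ add up to a piecewise linear function. Each of its slopes has the form $s(\rho|i)\pm e^{(i)}$, with $i<\min\{k,|\rho|\}$. The other terms add up to a function with values in $[0,e2^{-k}]\subseteq[0,eb]$. Therefore
\begin{equation}\label{Umod}
|U(x+b)-U(x)|\le b\,\big(C\varepsilon S(k)+2e\big).
\end{equation}

\subsubsection{We complete the induction}
Let $A$ be shifted, of measure $\nu=a+b$, with $K_\Phi(A)\le U(\nu)$. By symmetry we may assume that $\nu\le\frac12$. We first observe that
\begin{equation}\label{Ind}
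K_\Phi(A\cap F)\ge U(a).
\end{equation}
If $\rho=0\rho'$, this follows from (\ref{Rec}), from $\mathcal P(\Phi_0,\rho')$, and from the identity $U(a)=ea+\frac12U_{\Phi_0,\rho'}(2a)$. If $\rho=1\rho'$, then $U(a)=ea$, and (\ref{Rec}) suffices.

Suppose that $b>0$. As $U\le V$, Lemma \ref{LemApprox} gives $b\le10\xi$. Let $k=\lceil\log(1/b)\rceil$. The section $A_1$ has measure $2b=2^{-k'}$, where $k/2\le k'\le k$. Lemma \ref{LemStruct}(a), applied to $\Phi_1$, and Lemma \ref{LemScalar}(e) give
\[
\tfrac12K_{\Phi_1}(A_1)\ge c_0\,b\,S(k')/4\ge c_0\,b\,S(k)/8 .
\]
We combine this with (\ref{Split}), (\ref{Ind}), (\ref{Umod}) and $e\le CS(k)/D$:
\[
K_\Phi(A)\ge U(\nu)+b\,S(k)\left(\frac{c_0}8-C\varepsilon-\frac CD\right).
\]
Since $D\ge\ln(1/p)\ge\ln(1/\varepsilon)$, the last factor is positive if $\varepsilon$ is a small enough absolute constant. This contradicts $K_\Phi(A)\le U(\nu)$.

Hence $A\subseteq F$, and (\ref{Ind}) gives $K_\Phi(A)=U(\nu)$. This proves the inequality in $\mathcal P(\Phi,\rho)$. Assume also that $\nu$ is an endpoint of $I_\rho$. If $\rho=1\rho'$, then $\nu=\frac12$ and $A=F$. If $\rho=0\rho'$, then $A_0$ gives equality in $\mathcal P(\Phi_0,\rho')$ at an endpoint of $I_{\rho'}$. Thus $A_0$ is lex, and so is $A$. Theorem \ref{ThDigits} is proved.\hfill$\blacksquare$

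\subsection{Almost all cardinalities: proof of Theorem \ref{ThMain}(a)}
After enlarging $C$, we may assume that $p\le\varepsilon$. If $M$ is uniform, the $n$ digits of $M/2^n$ are independent fair bits. By Hoeffding's inequality, (\ref{Bal}) fails for a given pair $(j,r)$ with probability at most $2\exp(-\varepsilon^2(r+D_j)/2)$. For each $j$, either $D_j=1/p$ or $D_j\ge(j+\ln\frac1p)/2$. The sum over $r\ge1$ and $0\le j<n$ is therefore at most $C(p^c+n\exp(-c/p))$. Theorem \ref{ThDigits} applies to all the other cardinalities.\hfill$\blacksquare$

\section{Proof that the lex conjecture fails for almost all cardinalities, for $C/\ln n\le p<\frac12$}\label{SecNeg}
In this section, $0<p<\frac12$ is again arbitrary. A long run of zeros in the digits of the mean places a lex set of very small relative measure inside a subcube. We replace this set by a Hamming ball.

\subsection{Hamming balls compared with small lex sets}
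\begin{Lem}\label{LemBall}
There is an absolute constant $C_1$ with the following property. Let $k\ge C_1/p$ and $d\ge2^{10k}$ be integers, and let $\nu\in[2^{-k-1},2^{-k})$ be a multiple of $2^{-d}$. Then some $\mathcal B\subseteq\{0,1\}^d$ of measure $\nu$ satisfies $\Var(T1_{\mathcal B})\ge1.2\,\Var(T1_{\cL_\nu})$.
\end{Lem}
\begin{IEEEproof}
The terms $o(\cdot)$ refer to $k\to\infty$ and are uniform in the other parameters. Note that $k\ge2C_1$. Put $r=(1-2p)^2$. The set $\cL_\nu$ has relative measure $\nu'\ge\frac12$ in a subcube of codimension $k$ that contains it. Thus $\E(T1_{\cL_\nu})^2\le(\frac{1+r}4)^k(\nu'^2+r\nu'(1-\nu'))$, which gives
\[
\Var(T1_{\cL_\nu})\le\nu^2\Theta,\qquad\Theta=(1+r)^{k+1}-1 .
\]
Let $R(x)=d^{-1/2}\sum_i(-1)^{x_i}$, and let $\mathcal B$ consist of $2^d\nu$ points with the largest values of $R$. Then $\{R>t\}\subseteq\mathcal B\subseteq\{R\ge t\}$ for some $t$. Let $g$ be a standard Gaussian variable, with density $\varphi$. By the Berry--Esseen theorem, $\tilde\nu=\PP(g>t)=\nu+O(2^{-5k})$. The tail bounds $\varphi(t)/(2t)\le\tilde\nu\le\varphi(t)/t$ imply, for large $k$,
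\begin{equation}\label{Tail}
1.3(k+1)\le t^2\le2k\ln2,\qquad\exp(t^2/2)\ge c\,2^k/\sqrt k .
\end{equation}

If $r(k+1)\le\frac1{10}$, then $\Theta\le1.06\,r(k+1)$. By the Cauchy--Schwarz inequality, $\Var(T1_{\mathcal B})\ge r(\E[R1_{\mathcal B}])^2\ge rt^2\nu^2\ge1.2\,\nu^2\Theta$.

Otherwise, $\Theta>\frac1{10}$. The quantity $\E(T1_{\mathcal B})^2$ is the probability that two uniform vectors, with coordinatewise correlation $r$, both lie in $\mathcal B$. We use the Berry--Esseen theorem for convex sets \cite{Bentkus}: for a normalized sum of $d$ independent copies of a centered planar vector $\zeta$ with covariance $\Sigma$, the error of the Gaussian approximation is at most $Cd^{-1/2}\E|\Sigma^{-1/2}\zeta|^3$. Here the least eigenvalue of $\Sigma$ is $1-r\ge2p\ge1/k$, so the error is $O(k^{3/2}2^{-5k})=o(\nu^2)$. For standard Gaussian variables $g,g'$ with correlation $r$, Plackett's identity \cite{Plackett} states that
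\[
\PP(g>t,g'>t)-\tilde\nu^2=\varphi(t)^2\int_0^r\psi(s)\,ds,\qquad\psi(s)=\frac{\exp\big(t^2s/(1+s)\big)}{\sqrt{1-s^2}} .
\]
We claim that $\psi(s)\ge(1+s)^k$ on $[0,r]$. For $s\le\frac12$, this follows from (\ref{Tail}) and $(1+s)\ln(1+s)\le1.3s$. For $s=1-u$ with $2p\le u\le\frac12$, (\ref{Tail}) gives
\[
\frac{\psi(s)}{(1+s)^k}\ge\frac c{\sqrt{ku}}\exp\Big(ku\Big(\frac12-\frac{\ln2}{2-u}\Big)\Big)\ge\frac{c\exp(0.03\,ku)}{\sqrt{ku}}\ge1,
\]
because $ku\ge2C_1$ is large. Since $\varphi(t)\ge t\tilde\nu$, we conclude that $\Var(T1_{\mathcal B})\ge1.3\,\tilde\nu^2\Theta-o(\nu^2)\ge1.2\,\nu^2\Theta$.
\end{IEEEproof}

If $\Psi\in\cC_{10}$, then $\sup\Psi''\le1.1\inf\Psi''$. For a set $A$ of measure $\nu$, the difference $\E\Psi(T1_A)-\Psi(\nu)$ lies between $\frac12\inf\Psi''\cdot\Var(T1_A)$ and $\frac12\sup\Psi''\cdot\Var(T1_A)$. In the setting of Lemma \ref{LemBall}, we therefore have
\begin{equation}\label{Beat}
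K_\Psi(\mathcal B)<K_\Psi(\cL_\nu),\qquad\forall\,\Psi\in\cC_{10}.
\end{equation}

\subsection{Proof of Theorem \ref{ThMain}(b)}
Let $k=\lceil C_1/p\rceil$. If $C$ is large, the assumption $C/\ln n\le p<\frac12$ implies that $n$ is large and that $k\le\frac1{20}\log n$. Let $\sigma$ be the string of the $n$ digits of $M/2^n$, with $M$ uniform. Each of the following two events fails with probability at most $\exp(-\sqrt n)$.
\begin{itemize}
\item The first $\lceil n/4\rceil$ digits contain at least $n/16$ zeros and at least $n/16$ ones. This follows from Hoeffding's inequality.
\item The block $0^k1$ starts at a position $j+1$ with $n/4\le j\le3n/4$. Indeed, this range provides at least $n/(3(k+1))$ disjoint blocks, each equal to $0^k1$ with probability $2^{-k-1}\ge\frac12n^{-1/20}$.
\end{itemize}
Suppose that both hold. As $pn/16\ge10$, Lemma \ref{LemChild} gives $\Psi=\Phi_{\sigma|j}\in\cC_{10}$. The section of $\cL_{0.\sigma}$ at $x|j=\sigma|j$ is a lex set $\cL_\nu$ with $\nu\in[2^{-k-1},2^{-k})$, in dimension $d=n-j\ge2^{10k}$. Replace this section by $\mathcal B$. The measure is unchanged. By $j$ applications of (\ref{Rec}), the loss changes by $2^{-j}(K_\Psi(\mathcal B)-K_\Psi(\cL_\nu))$, which is negative by (\ref{Beat}).\hfill$\blacksquare$

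\subsection{Proof of Corollary \ref{CorInf}}
The operator $T$ is a contraction of $L^1$, and $\Phi$ is uniformly continuous. Hence the loss is continuous for the distance $\mu(A\triangle A')$. A measurable set of measure $\nu$ is a limit of sets that depend on the first $n$ coordinates and have measure $0.(\nu|n)$. By Theorem \ref{ThDigits}, $\nu\in\mathcal E(\Phi,p)$ whenever all the prefixes $\nu|n$ satisfy (\ref{Bal}). This applies to $\frac13=0.0101\ldots$ as soon as $\varepsilon\ln(1/p)\ge1$.

For $\Phi(t)=t^2$, the loss of $A$ is $\PP(\X\in A,\Y'\notin A)$, where $\Y'$ is the channel output at error probability $p'=2p(1-p)$. Also, $e_\sigma=p'(1-p')^{|\sigma|}$ and $\|\frac13\|_j=2^{-j}/3$. Thus $V(\frac13)=2p'/(3(1+p'))$. Doubling this value and renaming $p'$ gives the stated inequality, with equality for $\cL_{1/3}$.

For the lower bound on the dimension, let $m=\lfloor\varepsilon/(8p)\rfloor$. Consider the expansions that begin with $\lceil1/p\rceil$ alternating digits and continue with blocks of length $m$, each having $|\sum(-1)^{\sigma_i}|\le\varepsilon m/2$. A window inside the alternating part satisfies (\ref{Bal}). Any other window has $r+D_j\ge1/p$, and the absolute value of its sum is at most $1+2m+\varepsilon r/2\le\varepsilon(r+D_j)$. By Hoeffding's inequality, there are at least $2^m(1-2\exp(-\varepsilon^2m/8))$ permitted blocks. The Hausdorff dimension of the resulting set is the logarithm of the number of blocks divided by $m$. For small $p$, this is at least $1-\exp(-c/p)$.

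For the upper bound, let $k=\lceil C_1/p\rceil$, and let $x\in\mathcal E(\Phi,p)$ be non-dyadic. By Lemma \ref{LemChild}, $\Phi_{x|j}\in\cC_{10}$ for all large $j$. In the infinite cube, (\ref{Beat}) holds for every real $\nu\in[2^{-k-1},2^{-k})$: take $d$ large, round $\nu$ down to a multiple of $2^{-d}$, and enlarge $\mathcal B$ by the missing measure. The ratio of the variances then stays above $1.1$. The replacement argument shows that the block $0^k1$ occurs only finitely often in $x$. The numbers with this property form a set of dimension at most $\log(2^{k+1}-1)/(k+1)\le1-\exp(-C/p)$.\hfill$\blacksquare$

\section{Conclusions}\label{SecConc}
For typical cardinalities, lex functions cease to be the most informative functions at an error probability of order $1/\log n$. For small $p$, they are exactly optimal, in every dimension, when the digits of the mean satisfy (\ref{Bal}). They are not optimal when a run of zeros of length about $C/p$, followed by a one, occurs sufficiently deep in the expansion and leaves enough coordinates for a Hamming ball. The same statements hold for noise stability and for every $\Phi\in\cC$.

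We have not matched the two constants in Theorem \ref{ThMain}, and we have not computed a numerical value of $\varepsilon$. Condition (\ref{Bal}) is sufficient, and we do not claim that it is necessary. We leave open whether the transition is sharp on the scale $p\log n$, and which functions are optimal above it.

\end{document}
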